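# INTERACTION IS A SECOND DERIVATIVE: A PRODUCT-RULE PROOF OF THE FINITE-STATE PROPAGATION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two interventions on a Markov chain need not have additive effects on its value. For finite chains with a common state reward in $[0,1]$, the main theorem of *Policies Are Programs* bounds this interaction in terms of the kernel perturbations and a common Dobrushin bound. We give a simpler proof with the same hypotheses and constants: interpolate the four kernels and apply the product rule to a matrix power. The argument uses no Bellman equation, no preliminary estimate of either separate effect, and no vanishing-discount limit. It bounds the interaction at every individual time. This one estimate gives the discounted bound and, under strict contraction, the average-reward bound. We also give short verifications of the original examples showing that the constants are sharp and that three evaluation arms need not identify the fourth.

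## 1 INTRODUCTION

A controller that shares hardware with its plant affects the plant by running and by acting. Anonymous (2026) models these effects with two binary factors, execution $c$ and actuation $u$. If $J_{cu}$ is the value in arm $(c,u)$, then adding the two separate effects mispredicts the joint effect by

$$\Gamma=J_{11}-J_{10}-J_{01}+J_{00}. \tag{1}$$

The main result of that paper, its propagation bound (Theorem 2), controls $\Gamma$ with asymptotically sharp constants.

The original proof, the only one we know, works upward through value functions. It bounds the span of the baseline value and uses that to bound the spans of the two separate effects. It then derives an exact recursion for the interaction, inserts the three estimates, and inverts a Bellman operator. The average-reward case follows by sending the discount to one.

These intermediate results can all be avoided. **First**, the interaction at time $n$ is an average of the mixed derivative of an $n$th matrix power. One classical inequality bounds every term of that derivative, which proves the full theorem and a refinement at each time (Theorem 1). **Second**, a single two-state family shows that both constants are sharp, also at each fixed time $n\ge2$ (Proposition 2). **Third**, the value in the original three-arm lower bound follows from two scalar recursions (Proposition 3).

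The contribution is the proof of Theorem 1, given in full in Appendix A.1. Its tools are standard and are credited in Section 4. The examples in both propositions are due to Anonymous (2026). No result of that paper is assumed.

## 2 Four kernels and their interaction

Let $P_{cu}$, for $c,u\in\{0,1\}$, be stochastic matrices on a finite state space. The arms share an initial law $\rho$, written as a row, and a reward column $r$ with entries in $[0,1]$. For a row vector $v$ and a real matrix $M$, put

$$\|v\|=\tfrac12\sum_i|v(i)|,\qquad \|M\|=\max_i\|M(i,\cdot)\|,\qquad \tau(M)=\max_{i,j}\|M(i,\cdot)-M(j,\cdot)\|.$$

Both matrix quantities are convex in $M$, and $\tau(M)\le2\|M\|$. For stochastic $M$, $\tau(M)$ is the Dobrushin coefficient. With $K=P_{11}-P_{10}-P_{01}+P_{00}$, the parameters of the original theorem are

$$\varepsilon_C=\max_u\|P_{1u}-P_{0u}\|,\qquad \varepsilon_U=\max_c\|P_{c1}-P_{c0}\|,\qquad k=\|K\|,$$

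and any $\alpha\in[0,1]$ with $\tau(P_{cu})\le\alpha$ in all four arms. Taking $\alpha=1$ imposes no restriction.

The interaction at time $n$ is

$$\Gamma_n=\rho\,(P_{11}^n-P_{10}^n-P_{01}^n+P_{00}^n)\,r.$$

For a discount $\gamma\in[0,1)$, let $V_{cu}=\sum_{n\ge0}\gamma^nP_{cu}^nr$, $J_{cu}=\rho V_{cu}$, and $W=V_{11}-V_{10}-V_{01}+V_{00}$. Thus $\Gamma=\rho W=\sum_n\gamma^n\Gamma_n$. The average-reward interaction is $\overline\Gamma=\lim_{N\to\infty}N^{-1}\sum_{n<N}\Gamma_n$.

## 3 A product rule for execution–actuation interaction

**Theorem 1** (Propagation bound at every time)**.** *In the setting of Section 2, for every $n\ge0$,*

$$|\Gamma_n|\le\sum_{m=0}^{n-1}b_m,\qquad b_m=k\alpha^m+4\varepsilon_C\varepsilon_U\,m\alpha^{m-1}, \tag{2}$$

*where $b_0=k$ and $0^0=1$. Consequently, for every $\gamma\in[0,1)$,*

$$\|W\|_\infty\le\frac{\gamma k}{(1-\gamma)(1-\gamma\alpha)}+\frac{4\gamma^2\varepsilon_C\varepsilon_U}{(1-\gamma)(1-\gamma\alpha)^2}. \tag{3}$$

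*If $\alpha<1$, then the average reward exists in each arm and*

$$|\overline\Gamma|\le\frac{k}{1-\alpha}+\frac{4\varepsilon_C\varepsilon_U}{(1-\alpha)^2}. \tag{4}$$

Inequalities (3) and (4) are Theorem 2 of Anonymous (2026), whose mixing-free form is (3) with $\alpha=1$. Inequality (2) is the refinement. Summing it also covers finite horizons and nongeometric discounting.

**Where the constants come from.** At each step, switch execution on with probability $s$ and actuation on with probability $t$, independently. The resulting kernel $P=P(s,t)$ has the four arms as its corners, so $\Gamma_n$ is the average of $\rho\,\partial_s\partial_t(P^n)\,r$ over the unit square. For two steps,

$$\partial_s\partial_t(P^2)=PK+KP+(\partial_sP)(\partial_tP)+(\partial_tP)(\partial_sP).$$

These terms contribute at most $k$, $k\alpha$, $2\varepsilon_C\varepsilon_U$, and $2\varepsilon_C\varepsilon_U$. Longer products behave in the same way. The $k$ term arises when both derivatives fall on one factor. The coefficient $4$ is the product of the two possible orders of the derivatives and the $2$ in $\tau(M)\le2\|M\|$.

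### 3.1 What the argument removes

Table 1 lists the steps of the original proof. In their place we use one interpolation, the product rule for a polynomial, and a geometric series with its derivative. No estimate of a value function is needed on the way to (2), and there is no four-arm identity to find or verify.

Table 1: Steps in Appendices A.3 and A.4 of Anonymous (2026). Equation numbers in the left column refer to that paper.

| Original step | Here |
|---|---|
| Two span inequalities, (21) and (22) | Retained in dual form, as (7) |
| Span of the baseline value, (23) | Not needed |
| Bellman equations and spans of both separate effects, (24) | Not needed |
| Exact interaction recursion, its Theorem 1 and (25) | Replaced by the product rule |
| Inversion of $I-\gamma P_{11}$ | Replaced by a scalar series |
| Invariant laws and the limit $\gamma\uparrow1$ | Not needed, since (2) is uniformly bounded when $\alpha<1$ |

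### 3.2 One family for both constants

Anonymous (2026) proves sharpness with a different two-state family for each constant. The second of those families suffices for both. On states $\{0,1\}$, start at $0$, take $r=(0,1)^{\mathsf T}$, and let

$$Q(p)=\begin{pmatrix}1-p&p\\1-\alpha+p&\alpha-p\end{pmatrix},\qquad 0\le p\le\alpha. \tag{5}$$

**Proposition 2** (Sharp constants)**.** *Let $0<\gamma<1$, $0<\alpha\le1$, and $z=1-\gamma\alpha$. Every $Q(p)$ has Dobrushin coefficient at most $\alpha$.*

*(a) If $P_{cu}=Q(cu\eta)$ with $0<\eta\le\alpha$, then $k=\varepsilon_C=\varepsilon_U=\eta$ and $\Gamma\sim\gamma\eta/[(1-\gamma)z]$ as $\gamma\eta/z\to0$.*

*(b) If $P_{cu}=Q(cx+uy)$ with $x,y>0$ and $x+y\le\alpha$, then $k=0$, $\varepsilon_C=x$, $\varepsilon_U=y$, and $\Gamma\sim-4\gamma^2xy/[(1-\gamma)z^2]$ as $\gamma(x+y)/z\to0$.*

*Neither of the coefficients $1$ and $4$ can be lowered in (3), in (4) when $\alpha<1$, or in (2) for any fixed $n\ge2$.*

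Appendix A.2 obtains the two constants as the first two derivatives of one scalar function.

### 3.3 The three-arm obstruction

The companion lower bound, Theorem 5 of Anonymous (2026), is logically independent of Theorem 1. We include it because its value calculation can also be shortened.

**Proposition 3** (Three-arm limit)**.** *Let $0<\gamma<1$, $0<x,y\le\alpha\le1$, and $z=1-\gamma\alpha$. There are two four-state models, indexed by $\pm$, that share an initial state and a reward in $[0,1]$ and have $K=0$, $\varepsilon_C=x$, $\varepsilon_U=y$, and Dobrushin bound $\alpha$. In each of the arms $00,01,10$, they have the same trajectory law and the value $j_0=1/[2(1-\gamma)]$. In the remaining arm,*

$$J_{11}^{\pm}=j_0\pm h,\qquad h=\frac1{2(1-\gamma)}\cdot\frac{\gamma x}{z+\gamma x}\cdot\frac{\gamma y}{z+\gamma y}. \tag{6}$$

*Suppose the data are any number of episodes, each started at the initial state and run in one of the arms $00,01,10$. Over this pair of models, the minimax expected absolute error for $J_{11}$ is $h$. The minimax expected regret of choosing between arms $00$ and $11$ is $h/2$, and a fair coin attains it.*

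Appendix A.3 obtains the last two factors of $h$ one after the other, in place of an elimination in three coupled Bellman equations.

## 4 Related Work

**The propagation bound.** The bounds (3) and (4) and their sharpness are due to Anonymous (2026). Corollary 4 of that paper is also the nearest precedent for our starting point. Under the assumption $K=0$, it writes $W$ as the integral of a mixed derivative of the resolvent, but it is not used to prove the bound. Interpolating bilinearly removes the restriction on $K$. Differentiating powers in place of the resolvent treats both reward criteria at once.

**Second-order expansions of value.** Ding et al. (2022, Lemma 21 of the arXiv version) prove a second-order performance difference bound for discounted two-player common-payoff games, without a mixing hypothesis. They use nonstationary policies that switch at chosen times, and our sum over pairs of positions is a differential counterpart of that device. Agarwal et al. (2021) prove smoothness of discounted values by differentiating the resolvent twice. For a single randomized treatment, Farias et al. (2022) and Johari et al. (2026) bound estimation bias by Taylor-type expansions. The Taylor error in Theorem 1 of the latter has the same order as the second term of (4), with the constant left unspecified.

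**Contraction and interpolation.** Inequality (7) and its proof are classical (Dobrushin, 1956; Seneta, 2006). First-order finite-time perturbation bounds follow by combining it with a telescoping sum (Mitrophanov, 2005; Rudolf and Schweizer, 2018), and (2) is a mixed second-order analogue. Extending a function of binary variables by independent randomization is the multilinear extension of Owen (1972).

## 5 Limitations and conclusion

Like the original theorem, Theorem 1 assumes a finite state space and a bounded state reward shared by all arms. Our proof uses the Dobrushin hypothesis in all four arms, whereas the original proof of (3) does not need it in arm $11$. Sharpness refers to leading constants for small perturbations. We do not revisit the exact recursion of Anonymous (2026), which also covers arm-specific rewards, or that paper's queueing results and experiments.

Within this setting, the propagation bound is a count of the places where two derivatives can fall in a product of kernels.

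## AI use statement

This note, including its proofs, was written by a language model. No claim rests on computation, and the proofs have not been machine-checked.

## A COMPLETE PROOFS

### A.1 The propagation bound

We use Dobrushin's inequality: for every zero-sum row vector $v$ and every real matrix $M$,

$$\|vM\|\le\tau(M)\|v\|,\qquad\text{and likewise}\qquad |vr|\le\|v\|. \tag{7}$$

To see this, scale so that $\|v\|=1$. The positive and negative parts of $v$ are then probability vectors, so $v=\sum_{i,j}v^+(i)v^-(j)(e_i-e_j)$ is an average of differences of unit rows. Each difference satisfies $\|(e_i-e_j)M\|\le\tau(M)$ and $|(e_i-e_j)r|\le1$.

*Proof of Theorem 1.* For $s,t\in[0,1]$, let

$$P=(1-s)(1-t)P_{00}+s(1-t)P_{10}+(1-s)tP_{01}+stP_{11}.$$

This is an average of the four kernels, so it is stochastic and $\tau(P)\le\alpha$. The derivative $\partial_sP$ is an average of the two matrices $P_{1u}-P_{0u}$, so $\|\partial_sP\|\le\varepsilon_C$. Similarly $\|\partial_tP\|\le\varepsilon_U$, and $\partial_s\partial_tP=K$. All three derivatives have zero row sums. Since $P^n$ is a polynomial in $(s,t)$,

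$$\Gamma_n=\int_0^1\!\!\int_0^1\rho\,\partial_s\partial_t(P^n)\,r\;ds\,dt.$$

Expand the integrand by the product rule and read each term from left to right. The running row vector is a probability vector until it meets the first differentiated factor $D$, which turns it into a zero-sum vector of norm at most $\|D\|$. Its sum stays zero afterwards. By (7), each later $P$ multiplies the bound by $\alpha$, a later differentiated factor $D'$ multiplies it by $2\|D'\|$, and the final $r$ multiplies it by $1$.

For $0\le m<n$, the terms with exactly $m$ matrices after $D$ are:

- one term with $D=K$, of absolute value at most $k\alpha^m$;
- $2m$ terms with the derivatives on different factors (two orders, and $m$ positions for the later one), each of absolute value at most $2\varepsilon_C\varepsilon_U\alpha^{m-1}$.

These bounds total $b_m$, which proves (2).

It remains to sum. For $0\le\gamma\le1$ with $\gamma\alpha<1$,

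$$B(\gamma):=\sum_{m\ge0}\gamma^mb_m=\frac{k}{1-\gamma\alpha}+\frac{4\gamma\varepsilon_C\varepsilon_U}{(1-\gamma\alpha)^2}.$$

If $\gamma<1$, then $|\rho W|\le\sum_mb_m\sum_{n>m}\gamma^n=\gamma B(\gamma)/(1-\gamma)$. Taking $\rho$ to be each point mass gives (3). If $\alpha<1$, then $|\Gamma_n|\le B(1)$ for all $n$, which gives (4). The averages exist because, by (7), successive expected rewards differ by $|(\rho P_{cu}-\rho)P_{cu}^nr|\le\alpha^n$ and therefore converge. □

### A.2 Sharpness from two scalar derivatives

*Proof of Proposition 2.* From (5), $Q$ is affine in $p$, $\tau(Q(p))=|\alpha-2p|\le\alpha$, and $\|Q(p)-Q(p')\|=|p-p'|$. This gives the stated parameters.

The probability $f_n$ of being in state $1$ at time $n$ satisfies $f_0=0$ and $f_{n+1}=p+(\alpha-2p)f_n$. Hence

$$f_n(p)=p\sum_{m<n}(\alpha-2p)^m,\qquad F(p):=(1-\gamma)\sum_n\gamma^nf_n(p)=\frac{\gamma p}{z+2\gamma p}.$$

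When $\alpha<1$, the last expression at $\gamma=1$ equals $\lim_nf_n(p)$, the average reward.

Let $g$ be $F$ or $f_n$. Its four-arm contrast is $g(\eta)$ in case (a) and $\int_0^x\int_0^yg''(v+w)\,dw\,dv$ in case (b). Now

$$F(\eta)=\frac{\gamma\eta}{z}\Big(1+\frac{2\gamma\eta}{z}\Big)^{-1},\qquad F''(p)=-\frac{4\gamma^2}{z^2}\Big(1+\frac{2\gamma p}{z}\Big)^{-3}.$$

These formulas give both stated asymptotics. At $\gamma=1$ with $\alpha<1$, they give $\overline\Gamma\sim\eta/(1-\alpha)$ and $\overline\Gamma\sim-4xy/(1-\alpha)^2$. For fixed $n\ge2$, the two cases give

$$\Gamma_n\sim\eta f_n'(0)=\eta\sum_{m<n}\alpha^m,\qquad \Gamma_n\sim xyf_n''(0)=-4xy\sum_{m<n}m\alpha^{m-1}.$$

In case (a) the $\varepsilon_C\varepsilon_U$ term of each bound is $O(\eta^2)$, and in case (b) the $k$ term is zero. Thus (a) forces the coefficient $1$ and (b) forces the coefficient $4$. □

### A.3 The three-arm value in product form

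*Proof of Proposition 3.* The construction and the final two-point argument are those of Anonymous (2026). Take states $0,1,+,-$ with rewards $\frac12,\frac12,1,0$, and start at $0$. In model $\theta\in\{+,-\}$ and arm $(c,u)$, each step is one of the following disjoint events:

- a reset to $0$, with probability $1-\alpha$ from every state;
- an advance, from $0$ to $1$ with probability $cx$, or from $1$ to $\theta$ with probability $uy$;
- no move, with the remaining probability.

The kernels are affine in $(c,u)$, with $K=0$, $\varepsilon_C=x$, and $\varepsilon_U=y$. Every row gives mass at least $1-\alpha$ to state $0$, so $\tau(P_{cu})\le\alpha$. If $c=0$, the chain stays at $0$. If $u=0$, it stays in $\{0,1\}$ and its kernel does not involve $\theta$. In these arms the trajectory law is therefore the same in both models, and the value is $j_0$.

In arm $11$, let $p_n=\Pr(X_n\ne0)$ and $q_n=\Pr(X_n=\theta)$. Both start at zero, and

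$$p_{n+1}=\alpha p_n+x(1-p_n),\qquad q_{n+1}=\alpha q_n+y(p_n-q_n).$$

Multiply by $(1-\gamma)\gamma^{n+1}$ and sum over $n$. The discounted averages $\hat p=(1-\gamma)\sum_n\gamma^np_n$ and $\hat q=(1-\gamma)\sum_n\gamma^nq_n$ then satisfy

$$(z+\gamma x)\hat p=\gamma x,\qquad (z+\gamma y)\hat q=\gamma y\,\hat p.$$

Since $J_{11}^\pm=j_0\pm\hat q/[2(1-\gamma)]$, this proves (6).

Any estimator $Z$ built from the three arms has the same law in both models. Its two risks sum to $\mathbb E|Z-j_0-h|+\mathbb E|Z-j_0+h|\ge2h$, and the constant $j_0$ has risk $h$ in each. Likewise, any decision rule selects arm $11$ with the same probability $d$ in both models. Its regrets are $(1-d)h$ and $dh$, whose maximum is smallest at $d=\frac12$, where it equals $h/2$. □
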